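# Limits of Sparsity Capture for Zero-Forcing OFDM Random Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wunder, Flinth and Groß split $n$ OFDM subcarriers into sub-channels of width about $\log n$, so that users can be processed locally at any load below one. We ask how far this width can be reduced. A Poisson number of uncoordinated users send one symbol per slot. The receiver knows their signatures and zero-forces each user from a window of $w$ measurements. We show that i) if a user's window does not depend on the other users and $w$ divides $n$, then disjoint sub-channels, with access barring at high load, minimize the outage probability exactly, among all signature designs and linear front ends; and ii) if the $w$ subcarriers may be selected according to the activity pattern, then a layered design lowers the outage from $e^{-\Theta(w)}$ to $e^{-\Omega(w^2)}$, at every fixed load below one and for growing $w=o(\log n)$. The quadratic exponent is optimal for non-degenerate fading, such as fading with continuous timing offsets, and its constant is then sharp as the load tends to zero. Under these assumptions, polynomially small outage takes a window of size $\Theta(\log n)$ in the first case and $\Theta(\sqrt{\log n})$ in the second.

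## 1. Introduction

Massive random access receivers scale well when each user can be recovered from a small part of the band. The simplest way to arrange this is to cut the $n$ subcarriers into sub-channels of width $w$ and let each user pick one at random. At a load of $\rho<1$ users per subcarrier, a user meets $w$ or more competitors with probability

$$
\mathbb P(\mathrm{Poi}(\rho w)\ge w)=e^{-wI(\rho)+O(\log w)},\qquad I(\rho):=\rho-1-\log\rho . \tag{1}
$$

A width of order $\log n$ therefore keeps all sub-channels below capacity.

Wunder, Flinth and Groß [1] call this the *sparsity capture effect* and combine it with hierarchical compressed sensing. Their later paper [2] shortens the detection delay and extends activity detection to overloaded systems. It retains the logarithmic width and recovers the data by least squares in each sub-channel. Both papers, like the analysis of multi-packet ALOHA [3], study a given architecture. They leave open whether overlapping sub-channels, dense signatures or another front end could do better.

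Overlapping designs are known to approach load one with iterative cancellation [4, 5], and similar sketches recover vectors of known support [6]. There, however, the decoder may use all measurements. An invertible Bloom lookup table [7] retrieves one item from $w$ cells with failure probability $2^{-\Omega(w)}$, but at a load of order $1/w$. Locally decodable compression [8] limits the number of probes, but assumes a central encoder that sees the whole input.

In this paper we optimize over all uncoordinated signature designs, for zero-forcing receivers with known signatures. If the window is fixed before the other users are known, sparsity capture cannot be improved at all (Theorem 2). If the receiver selects the subcarriers afterwards, order $\sqrt{\log n}$ of them serve every user with high probability, at any fixed load below one (Theorem 3). Under a non-degeneracy condition on the fading, this order is necessary for polynomially small outage (Theorem 4).

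Several ideas come from earlier work. The rank count in Theorem 2 is the one behind the area theorem [9]. Aldous and Shepp [10] and O'Cinneide [11] showed that the Erlang law is the least variable phase-type law, in variance and in convex order. We need a comparison of tail probabilities instead, and obtain it with the perturbation method of [12, 13]. Our construction uses backup layers, as in [14], and many disjoint recovery sets, as in codes with availability [15].

*Notations.* Logarithms are natural. $\mathrm{Poi}(\lambda)$ is a Poisson variable with mean $\lambda$, and $\odot$ is the entrywise product. Asymptotic constants may depend on the load and on fixed design parameters.

## 2. System Model

The number of active users is $\mathrm{Poi}(\rho n)$. User $l$ draws a pilot spectrum $p_l\in\mathbb C^n$ from a common distribution, called the *design*. Its frequency response is $H_l\in\mathbb C^n$. All these vectors are independent. The $H_l$ are identically distributed, and their entries are almost surely nonzero. In each slot the base station receives

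$$
y=\sum_l a_ld_l+z,\qquad a_l:=p_l\odot H_l ,
$$

where $a_l$ is the *signature*, $d_l$ is a data symbol and $z$ is noise. There is no coding across slots. Public randomness, such as the random partitions of [1, 2], is covered by conditioning on it.

We study a typical user $0$, who faces $\mathrm{Poi}(\rho n)$ independent interferers. The receiver knows all active signatures. A *zero-forcing filter* for user $0$ is a vector $g$ with

$$
g^Ta_0=1,\qquad g^Ta_l=0\quad\text{for all interferers } l. \tag{2}
$$

We restrict the filter in one of two ways, with $1\le w\le n$.

**Fixed window:** $g^T$ lies in the row space of a matrix $\Phi\in\mathbb C^{w\times n}$. This matrix may depend on $(p_0,H_0)$, but is independent of the interferers. It need not be a selection of subcarriers.

**Adaptive window:** $g$ has at most $w$ nonzero entries, whose positions may depend on all signatures.

Without noise, and for arbitrary complex symbols, a window determines $d_0$ exactly when it admits a filter (2). Our results thus concern the interference floor at high SNR. They do not bound noise enhancement, and they do not cover nonlinear decoders that exploit a finite alphabet.

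Only the converse for adaptive windows needs a further assumption.

**Non-degeneracy $(G_w)$:** $\mathbb P(v^TH_l=0)=0$ for every fixed $v\ne0$ with at most $w$ nonzero entries.

This holds for all $w$ if $(H_l)_b=(H_l')_b\,e^{-2\pi\mathrm i b\tau/n}$, where the timing offset $\tau$ has a density and is independent of $H'_l$. Indeed, $v^TH_l$ is then a nonzero trigonometric polynomial in $\tau$. It also holds if the impulse response has independent taps, of which $w$ consecutive ones are non-degenerate complex normal. By the Vandermonde determinant, the DFT of $v$ cannot vanish at all these taps.

## 3. Decoding algorithms

In both schemes below, a user transmits with independent uniform phases on its chosen subcarriers and is silent elsewhere. Any $j\le m$ users sharing $m$ subcarriers then almost surely have linearly independent signatures there, since a $j\times j$ minor is a nonzero trigonometric polynomial in the phases.

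*Sub-channel scheme.* Let $w$ divide $n$, and form $n/w$ disjoint sub-channels. A user picks one uniformly with probability $\beta$ and otherwise stays silent, which counts as outage. Least squares recovers a transmitting user whenever its sub-channel holds at most $w$ users.

*Layered scheme.* Fix integers $m,r\ge1$ and positive numbers with $\alpha_0+2\alpha_1+\alpha_2\le1$. Form $r+3$ disjoint *banks of cells*:

- one *home* bank of $\lfloor\alpha_0n/m\rfloor$ cells, each consisting of $m$ subcarriers;
- two *light* banks, each with $\lfloor\alpha_1n\rfloor$ single-subcarrier cells;
- $r$ *heavy* banks, each with $\lfloor\alpha_2n/r\rfloor$ single-subcarrier cells.

Every user transmits on one independent, uniformly chosen cell of each bank. We will take $m$ constant and $r$ proportional to $w$.

The procedure $\mathrm{Solve}(l,b)$ recovers a user $l$ that was encountered on cell $b$:

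1. If the home cell of $l$ holds at most $m$ users, charge $m$ subcarriers and recover $d_l$ there by least squares.
2. Otherwise, charge one subcarrier. Let $b'$ be the cell of $l$ in the first light bank, or in the second if $b$ belongs to the first. Call $\mathrm{Solve}(l',b')$ for every other user $l'$ on $b'$. Subtract their contributions from $b'$ and read off $d_l$.

To recover user $0$, the receiver makes one attempt for each of that user's $r$ heavy cells $b$. It calls $\mathrm{Solve}(l,b)$ for all other users on $b$ and subtracts them. An attempt is abandoned once its charge, including one for $b$, exceeds $w$.

A completed attempt gives a filter (2) with at most $w$ nonzero entries. The search uses only the signatures, so the same filter serves all slots in which they stay constant.

## 4. Performance analysis

### 4.1 Figures of merit

*Outage probability.* User $0$ is in outage if no admissible filter exists. We write $P_{\rm fix}$ and $P_{\rm ad}$ for the infimum of the outage probability over all designs and window rules of the respective kind. The expected number of users in outage is $\rho n$ times the outage probability. Hence outage $n^{-\gamma}$ with $\gamma>1$ means that all users are served with high probability.

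*Critical load.* Let $\rho_w$ maximize the sub-channel throughput $\rho\,\mathbb P(\mathrm{Poi}(\rho w)<w)$. The maximizer is unique, as shown below. This throughput is at most $\rho$, and it tends to $\rho$ for every fixed $\rho<1$ as $w\to\infty$. Every fixed $\rho<1$ is therefore below $\rho_w$ for large $w$.

### 4.2 Fixed window analysis

We first need an extremal property of exponential sums. For a list $\mu=(\mu_i)$ of nonnegative numbers, let $T_\mu=\sum_i\mu_iE_i$, where the $E_i$ are independent standard exponentials.

**Theorem 1.** *For all $k,c>0$, the maximum of*

$$
F(\mu):=\mathbb P(T_\mu>k)-c\sum_{i=1}^w\mu_i
$$

*over $[0,\infty)^w$ is attained at a point with $\mu_1=\dots=\mu_w$.*

*Proof.* For a list $\nu$ with a positive entry, let $f_\nu$ be the density of $T_\nu$. It is bounded and log-concave, and it is smooth and positive on $(0,\infty)$. A comma in a subscript appends an entry to the list. Appending zero changes nothing.

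The survival function of $T_\nu$ has Laplace transform $s^{-1}(1-\prod_i(1+\nu_is)^{-1})$. Comparing transforms gives, for distinct $x,x'\ge0$,

$$
\mathbb P(T_{\nu,x}>k)-\mathbb P(T_{\nu,x'}>k)=(x-x')f_{\nu,x,x'}(k). \tag{3}
$$

Here $\nu$ may be empty. If $\nu$ has a positive entry, differentiation in $k$ gives

$$
f_{\nu,x'}(k)-f_{\nu,x}(k)=(x-x')f'_{\nu,x,x'}(k). \tag{4}
$$

We also have

$$
f_\nu'(k)>0\quad\Longrightarrow\quad f'_{\nu,x}(k)>0\ \text{ for all }x\ge0. \tag{5}
$$

Indeed, log-concavity makes $f_\nu$ increasing on $(0,k]$. For $x>0$ this yields $f_{\nu,x}(k)=\mathbb E f_\nu(k-xE_1)<f_\nu(k)$, and (4) with $x'=0$ proves (5).

The function $F$ is continuous, vanishes at $0$, and is negative when $\sum_i\mu_i>1/c$. It therefore has a maximizer $\mu$. If the maximum is zero, the origin will do. Otherwise order the entries so that $\mu_1\ge\dots\ge\mu_w$, with $\mu_1>0$.

By (3), $\partial_iF=f_{\mu,\mu_i}(k)-c$, where the derivative is one-sided if $\mu_i=0$. Optimality gives

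$$
f_{\mu,\mu_1}(k)=c\ge f_{\mu,\mu_w}(k). \tag{6}
$$

Telescoping (3) with $x'=0$ gives

$$
\mathbb P(T_\mu>k)=\sum_{j=1}^w\mu_jf_{\mu_1,\dots,\mu_j}(k).
$$

Since $F(\mu)>0$, some $j$ satisfies $f_{\mu_1,\dots,\mu_j}(k)>c$.

Now append $\mu_{j+1},\dots,\mu_w,\mu_1$ to this list, one at a time. By (6), the density at $k$ ends at $c$, so it strictly decreases at some step. By (4) with $x'=0$, its derivative at $k$ is positive after that step. By (5), the derivative stays positive under all further extensions. In particular, $f'_{\mu,\mu_1,\mu_w}(k)>0$. Finally, (4) and (6) give

$$
(\mu_1-\mu_w)f'_{\mu,\mu_1,\mu_w}(k)\le0,
$$

so $\mu_1=\mu_w$. ∎

This yields the exact converse to the sparsity capture effect.

**Theorem 2.** *Let $\rho>0$ and $\beta=\min\{1,\rho_w/\rho\}$. Then*

$$
P_{\rm fix}\ge1-\beta\,\mathbb P(\mathrm{Poi}(\beta\rho w)<w).
$$

*If $w$ divides $n$, the sub-channel scheme attains equality. In particular, $P_{\rm fix}\ge\mathbb P(\mathrm{Poi}(\rho w)\ge w)$ whenever $\rho\le\rho_w$.*

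The bound is non-asymptotic. For $w=1$ it says that no design with one fixed linear measurement per user exceeds the throughput $1/e$ of slotted ALOHA. For large $w$ it says that the exponent in (1) is the best possible.

*Proof.* Achievability follows from Section 3, because a transmitting user meets $\mathrm{Poi}(\beta\rho w)$ competitors.

For the converse, let interferers $1,2,\dots$ arrive according to a unit-rate Poisson process. Those present at time $k:=\rho n$ form the actual system. Let $X_t\subset\mathbb C^w$ be the span of the vectors $\Phi a_l$ that have arrived by time $t$, and put

$$
T:=\inf\{t\ge0:\Phi a_0\in X_t\}.
$$

An admissible filter exists exactly when $T>k$.

*Step 1: the mean of $T$.* Let $N$ be the least $l\ge0$ with $\Phi a_0\in\mathrm{span}(\Phi a_1,\dots,\Phi a_l)$. It is independent of the arrival times, so $\mathbb ET=\mathbb EN$. Since the signatures are i.i.d.,

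$$
\begin{aligned}
\mathbb ET&\le\sum_{l\ge0}\mathbb P\big(a_0\notin\mathrm{span}(a_1,\dots,a_l)\big)\\
&=\sum_{l\ge0}\mathbb P\big(a_{l+1}\notin\mathrm{span}(a_1,\dots,a_l)\big)\le n .
\end{aligned}\tag{7}
$$

The last sum is the expected number of rank increases of a sequence in $\mathbb C^n$.

*Step 2: the law of $T$.* Condition on $(a_0,\Phi)$. Then $X_t$ is a time-homogeneous Markov jump process. It leaves a subspace $X$ at rate $\mathbb P(\Phi a_1\notin X\mid\Phi)$, and each jump raises the dimension by one.

Given the sequence of visited subspaces, the holding times are independent exponentials. This sequence also determines the number of jumps up to $T$, which is at most $w$. By (7), $T$ is almost surely finite. Its law is therefore a mixture of laws of $T_\mu$ with $\mu\in[0,\infty)^w$.

*Step 3: comparison with equal weights.* Set $\psi(0)=0$ and $\psi(x)=\mathbb P(\mathrm{Poi}(kw/x)<w)$. This equals $\mathbb P(T_\mu>k)$ when all $\mu_i=x/w$. With $\lambda=kw/x$,

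$$
\psi'(x)=\frac{\lambda^{w+1}e^{-\lambda}}{k\,w!}.
$$

Thus $\psi$ is first strictly convex and then strictly concave. The function $x\psi'(x)-\psi(x)$ accordingly rises from $0$ and then falls to $-1$. Hence $\psi(x)/x$ has a unique maximizer $x_*$, which lies in the concave part. By definition, $x_*=k/\rho_w$.

Let $\bar\psi(x)$ equal $x\psi(x_*)/x_*$ for $x\le x_*$, and $\psi(x)$ otherwise. This is a differentiable concave majorant of $\psi$. With $c=\bar\psi'(n)>0$ we get $\psi(x)-cx\le\bar\psi(n)-cn$ for all $x\ge0$. Theorem 1 extends this inequality to every $\mu$:

$$
\mathbb P(T_\mu>k)\le\bar\psi(n)+c\,(\mathbb ET_\mu-n).
$$

Averaging over the mixture and using (7), we obtain

$$
\mathbb P(T>k)\le\bar\psi(n)=\beta\,\mathbb P(\mathrm{Poi}(\beta\rho w)<w).\qquad∎
$$

### 4.3 Adaptive window analysis

Define

$$
\kappa:=\max_{0<x\le1}xI(x)=0.1619\ldots
$$

The maximizer $x_0=0.2031\ldots$ satisfies $\log(1/x_0)=2(1-x_0)$, so that $\kappa=x_0(1-x_0)$.

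**Theorem 3.** *For every $\rho\in(0,1)$ there is $c(\rho)>0$ such that, if $w\to\infty$ and $w=o(\log n)$, then*

$$
P_{\rm ad}\le\exp\big(-(c(\rho)-o(1))\,w^2\big).
$$

*The bound is achieved by layered schemes, and $\liminf_{\rho\to0}\rho\,c(\rho)\ge\kappa$.*

The square has a simple origin. One attempt sums order $w$ small random charges, so it exceeds its budget with probability $e^{-\Omega(w)}$. A constant fraction of the band provides each user with order $w$ nearly independent attempts.

*Proof.* Fix $m,\alpha_0,\alpha_1,\alpha_2$ and put $\delta=\mathbb P(\mathrm{Poi}(\rho m/\alpha_0)\ge m)$. Suppose that $\theta>0$ and $M>1$ satisfy

$$
e^{\theta m}+\delta\,e^{\theta+(\rho/\alpha_1)(M-1)}<M. \tag{8}
$$

Choose $r=\lfloor\alpha_2\theta w/(2\rho(M-1))\rfloor$. We show that the algorithm fails with probability at most

$$
\exp\Big(-\Big(\frac{\alpha_2\theta^2}{4\rho(M-1)}-o(1)\Big)w^2\Big). \tag{9}
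$$

Let $\lambda_0,\lambda_1,\lambda_2$ be the mean numbers of interferers on a home, light and heavy cell. Then

$$
\lambda_0\to\frac{\rho m}{\alpha_0},\qquad \lambda_1\to\frac{\rho}{\alpha_1},\qquad \lambda_2(M-1)=\frac{\theta w}{2}+o(w).
$$

*Step 1: an ideal forest.* Generate $r$ independent trees whose nodes alternate between cells and users.

- The root of tree $i$ is a cell node in heavy bank $i$. It has $\mathrm{Poi}(\lambda_2)$ children, called *inner users*.
- Every inner user has a home node, which has $\mathrm{Poi}(\lambda_0)$ *leaf users* as children.
- If there are at least $m$ leaves, the inner user also has a light node, in the bank prescribed by $\mathrm{Solve}$. This node has $\mathrm{Poi}(\lambda_1)$ inner users as children.

Charge these trees as in the algorithm. The total charge $S$ of an inner user and its descendants is $m$ if its home has fewer than $m$ leaves. Otherwise it is one plus the sum of $\mathrm{Poi}(\lambda_1)$ independent copies of $S$.

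For large $n$, inequality (8) remains true with the actual means $\lambda_0,\lambda_1$. Induction on the depth of a truncated tree, followed by monotone convergence, then gives $\mathbb Ee^{\theta S}\le M$. The charge $C_i$ of tree $i$ consequently satisfies

$$
\mathbb Ee^{\theta C_i}\le e^{\theta+\lambda_2(M-1)},\qquad
\mathbb P(C_i>w)\le e^{-\theta w/2+o(w)}. \tag{10}
$$

Every inner user contributes at least one to the charge, so the forest is almost surely finite.

By (10), $\sum_iC_i\le w^3$ except with probability $e^{-\Omega(w^3)}$. Up to an event of the same order, each of the first $w^3$ home nodes generated has at most $w^3$ leaves. Outside these events the forest contains at most $w^3+w^6$ users.

*Step 2: coupling with the real system.* The *type* of a user is its list of $r+3$ cells. The numbers of real interferers of the different types are independent Poisson variables with a common mean.

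Give user $0$ an independent uniform cell in each bank. We call such independent choices *fresh labels*. Root $i$ carries the label of user $0$ in heavy bank $i$, and we regard user $0$ as its parent. Every forest user inherits the label of its parent cell in that cell's bank, and gets fresh labels in all other banks. Every non-root cell node carries the label of its parent user in the relevant bank.

Consecutive cell nodes on a path lie in different banks. Each cell node therefore carries a fresh label of its parent, and distinct cell nodes carry distinct label variables.

Reveal the cell nodes $v_1,v_2,\dots$ one at a time, with ancestors first and a user's home node before its light node. Let $Z_j$ be the set of types that use the cell carried by $v_j$. Given the past, the children of $v_j$ form a Poisson process on $Z_j$ with the true intensity. Keep only those whose types lie outside $Z_1\cup\dots\cup Z_{j-1}$. Discarding a child does not change the ideal forest or the order of exploration.

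At the end, assign independent Poisson counts to all unvisited types. Each type has now received a new independent Poisson count exactly once. The kept and added users therefore have the law of the real interferers.

*Step 3: few trees interact.* Assign to tree $i$ its root label and all fresh labels of its users. Each fresh label belongs to at most one tree. Call a tree *clean* if none of its labels equals any other fresh label in the same bank.

No user of a clean tree is discarded, since it uses no cell revealed before its parent node. Moreover, the real users on each cell of a clean tree are exactly the parent and the children of that node. Thus attempt $i$ follows a clean tree $i$ exactly, and it succeeds if $C_i\le w$.

Fix $\zeta\in(0,1)$, and condition on a forest shape with at most $w^3+w^6$ users. For large $w$ there are at most $w^8$ fresh labels, and every bank has at least $\sqrt n$ cells. In any fixed order, each fresh label repeats an earlier one with conditional probability at most $w^8/\sqrt n$.

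If at least $\zeta r$ trees are not clean, then at least $\zeta r$ labels are non-unique. At least $\zeta r/2$ labels then repeat earlier ones. A union bound shows that this has probability at most

$$
\big(w^{16}/\sqrt n\big)^{\zeta r/2}=e^{-\Omega(w\log n)} .
$$

In the remaining case, failure requires $C_i>w$ for at least $(1-\zeta)r$ of the independent trees. By (10), the total failure probability is at most

$$
2^r e^{-(1-\zeta)r(\theta w/2-o(w))}+e^{-\Omega(w^3)}+e^{-\Omega(w\log n)}.
$$

Since $w=o(\log n)$ and $\zeta$ is arbitrary, (9) follows.

*Step 4: parameters.* Let $c(\rho)$ be the supremum of the constant in (9) over all admissible parameters. For any $\rho<1$, take

$$
\alpha_0=\frac{1+\rho}2,\qquad \alpha_1=\alpha_2=\frac{1-\rho}6,\qquad M=2,\qquad \theta=\frac{\log(3/2)}m .
$$

As $\rho<\alpha_0$, we have $\delta\to0$ when $m\to\infty$. Hence (8) holds for some constant $m$, and $c(\rho)>0$.

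For small $\rho$, take

$$
m=1,\qquad\alpha_0=\sqrt\rho,\qquad\alpha_1=\rho,\qquad\alpha_2=1-\sqrt\rho-2\rho,\qquad\theta=\log(1/x_0).
$$

Then $\delta\le\sqrt\rho$, so every fixed $M>e^\theta$ satisfies (8) once $\rho$ is small enough. Letting $\rho\to0$ and then $M\downarrow e^\theta$ gives

$$
\liminf_{\rho\to0}\rho\,c(\rho)\ge\frac{\theta^2}{4(e^\theta-1)}=x_0(1-x_0)=\kappa.\qquad∎
$$

The next result shows that no design has a faster than quadratic exponent under $(G_w)$. It also shows that the constant in Theorem 3 is then sharp as $\rho\to0$.

**Theorem 4.** *Under $(G_w)$, for all $n$ and $\rho>0$,*

$$
P_{\rm ad}\ge\exp\Big(-\frac{\kappa w^2+2w\log w+4w}{\rho}\Big).
$$

*Proof.* Fix a design, and let $N_b$ be the number of interferers transmitting on subcarrier $b$. We claim that, almost surely, every admissible filter vanishes on each $b$ with $N_b\ge w$.

Condition on the pilots. Fix such a $b$, a set $W\ni b$ of at most $w$ subcarriers, and $w$ interferers on $b$, numbered $1,\dots,w$. Let $K_j$ be the space of vectors supported in $W$ that annihilate $a_1,\dots,a_j$.

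Suppose $K_{j-1}$ contains a vector $g$ with $g_b\ne0$, and choose one as a function of $H_1,\dots,H_{j-1}$. The vector $g\odot p_j$ is nonzero, has at most $w$ nonzero entries, and is independent of $H_j$. By $(G_w)$, almost surely $g^Ta_j\ne0$, so $\dim K_j<\dim K_{j-1}$.

If $K_w$ contained a vector with $g_b\ne0$, the dimension would thus drop at all $w$ steps. This would force $K_w=\{0\}$, a contradiction. There are finitely many pairs $(b,W)$, so the claim follows.

User $0$ is therefore in outage whenever $N_b\ge w$ for all $b\in\operatorname{supp}p_0$. Put

$$
\lambda_b=\rho n\,\mathbb P(b\in\operatorname{supp}p_0),\qquad Q(\lambda)=\mathbb P(\mathrm{Poi}(\lambda)\ge w).
$$

The numbers of interferers with the different possible supports are independent, and the events $\{N_b\ge w\}$ are increasing in these numbers. By the Harris inequality [16], the probability of an intersection of such events is at least the product of their probabilities. Together with Jensen's inequality, this bounds the outage from below by

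$$
\begin{aligned}
\mathbb E\prod_{b\in\operatorname{supp}p_0}Q(\lambda_b)
&\ge\exp\Big(\sum_{b:\lambda_b>0}\frac{\lambda_b}{\rho n}\log Q(\lambda_b)\Big)\\
&\ge\exp\Big(-\frac1\rho\sup_{\lambda>0}\lambda\log\frac1{Q(\lambda)}\Big).
\end{aligned}
$$

It remains to bound $\lambda\log(1/Q(\lambda))$.

- For $\lambda=xw$ with $x\le1$, the estimate $w!\le e\sqrt w\,(w/e)^w$ gives $Q(\lambda)\ge e^{-wI(x)}/(e\sqrt w)$. The expression is then at most $\kappa w^2+w(1+\frac12\log w)$.
- For $w\le\lambda\le4w$, we have $Q(\lambda)\ge Q(w)\ge1/(e\sqrt w)$. The expression is then at most $4w+2w\log w$.
- For $\lambda\ge4w$, Chebyshev's inequality gives $1-Q(\lambda)\le16/(9\lambda)<1/2$. The expression is then at most $32/9$. ∎

## 5. Evaluations

Fix a load $\rho<1$ and a target outage $n^{-\gamma}$ with $\gamma>0$. Let $w_{\rm fix}$ and $w_{\rm ad}$ be the smallest windows that reach it. Theorem 2 and (1), with $\lfloor n/w\rfloor$ sub-channels for achievability, give

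$$
w_{\rm fix}=(1+o(1))\frac{\gamma\log n}{I(\rho)} .
$$

Theorems 3 and 4 give

$$
(1-o(1))\sqrt{\frac{\gamma\rho\log n}{\kappa}}\ \le\ w_{\rm ad}\ \le\ (1+o(1))\sqrt{\frac{\gamma\log n}{c(\rho)}},
$$

where the lower bound assumes $(G_w)$ for all $w\le\log n$.

Theorem 2 is informative at practical sizes. At load $1/2$, no fixed-window design has outage below $8.2\cdot10^{-3}$ for $w=16$, or below $2.7\cdot10^{-4}$ for $w=32$, whatever the FFT size. The gain in Theorem 3 is asymptotic, and our constant is small near full load.

Note also that $I(\rho)\sim(1-\rho)^2/2$ as $\rho\to1$. For sub-channels that hold one user per subcarrier, the exponent $(1-\rho)^2$ displayed in [1, Theorem 3] must therefore be reduced near full load. This does not affect its order $\log n$.

## 6. Conclusion

For zero-forcing with known signatures and fixed windows, the disjoint sub-channels behind the sparsity capture effect are exactly optimal. Selecting subcarriers according to the activity pattern reduces the window needed for polynomially small outage from order $\log n$ to order $\sqrt{\log n}$. For non-degenerate fading, no smaller order is possible. We have not determined the best adaptive constant at a fixed positive load, or whether the adaptive converse survives without $(G_w)$, for instance with a bounded number of on-grid taps.
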